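\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Few Randomized Inputs Suffice:\\ Training Neural Networks using Partial Score Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods train two-layer neural networks in polynomial time when the density of the whole input is known and the weights are non-degenerate. An experimenter, however, randomizes a few features and only observes the rest. We ask how many randomized features are needed when the other features have an unknown distribution and possibly degenerate weights. For $k$ neurons, the answer is $\Theta(\log k)$. If that many Gaussian features enter the neurons in random directions, with effects comparable to those of the other features, then step, ReLU and logistic networks can be trained in polynomial time from noisy labels. The other features may be dependent, Boolean, or supported on a manifold. With $o(\log k)$ randomized features, statistical query algorithms need superpolynomial resources. Our method uses the score functions of the randomized features to build a label for every hidden neuron, which reduces training to linear regression. We also locate the threshold for inverse polynomially weak effects, and extend the method to any constant depth.
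\end{abstract}

\section{Introduction}

Training a neural network with one hidden layer is hard in the worst case. Efficient algorithms therefore make assumptions of two kinds: one on the input distribution, and one on the weights. Both are usually imposed on all coordinates of the input.

\citet{JSA} showed that knowledge of the input density makes training tractable. Their algorithm, NN-LIFT, correlates the label with a higher order score function of the input and decomposes the resulting tensor. It needs a smooth known density, and weight vectors whose tensor powers of some fixed order are linearly independent. They motivate the first assumption by experimental design, as in drug trials and polling, where the learner chooses the input distribution.

In such experiments the learner chooses only part of that distribution. A trial randomizes the doses, but it does not randomize the patients. The patient record has many more coordinates than the treatment, its distribution is unknown, and it is often discrete, so that no score function exists. This suggests the question: {\bf how many input coordinates must be randomized to make training tractable?}

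We show that logarithmically many are enough, and that fewer are not enough for statistical query algorithms. Both assumptions of NN-LIFT can be confined to these few coordinates. The remaining coordinates and their weights need only satisfy bounds on their size.

\subsection{Summary of Results}

We split the input as $x=(u,v)$. The {\em covariates} $u\in\R^d$ have an unknown distribution. The {\em design coordinates} $v\sim\mathcal N(0,I_r)$ are drawn independently of $u$. The target is
\begin{equation}\label{eq:net}
\tilde f(u,v)=a_0+\sum_{j\in[k]}a_j\,\sigma\bigl(s_j(u)+\inner{c_j,v}\bigr),\qquad s_j(u)=\inner{w_j,u}+b_j,\qquad \|c_j\|=1 .
\end{equation}
We call $s_j$ the {\em offset} of neuron $j$. The learner sees i.i.d.\ examples with noisy, possibly binary, labels. In particular, it cannot try two values of $v$ on the same $u$. None of the weights is known.

Our algorithmic results hold under a deterministic rank condition on the $c_j$. The thresholds are easiest to state when the $c_j$ are independent uniform unit vectors. All other weights, and the distribution of $u$, may be chosen adversarially after the $c_j$ are drawn.

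\begin{theorem}[Informal result for strong effects]
Suppose the offsets are subgaussian with constant norm. If $r=\Omega(\log k)$, then step, ReLU and logistic networks are learnable to risk $\epsilon^2$ in time $\poly(d,k,r,1/\epsilon)$. If $r=o(\log k)$, then no statistical query algorithm of polynomial cost learns step networks.
\end{theorem}

When $r$ is below a small multiple of $\log k$, our upper and lower bounds both have the form $k^{k^{\Theta(1/r)}}$. The offset condition holds, for instance, for uniform Boolean covariates with bounded $\|w_j\|$ and $|b_j|$. \citet{JSA} exclude Boolean inputs because of noisy parity. Here all but $O(\log k)$ inputs may be Boolean, and the $w_j$ may all be parallel, as they are in a network for parity.

The design coordinates may also have much smaller effects than the covariates. In the normalization~\eqref{eq:net}, the offsets are then large.

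\begin{theorem}[Informal result for weak effects]
Suppose the offsets are polynomially bounded, and each neuron is near its threshold on a non-negligible, full-rank part of the data. If $r=k^{\Omega(1)}$, then step and ReLU networks are learnable in polynomial time. If $r=k^{o(1)}$, then no statistical query algorithm of polynomial cost learns step networks.
\end{theorem}

Theorems~\ref{thm:strong}, \ref{thm:weak} and~\ref{thm:lower} and Corollary~\ref{cor:threshold} give the formal statements.

\paragraph{Labels for hidden neurons:}
The first algorithm computes, for each neuron that matters, a polynomial $\Phi_j$ in the design coordinates such that
\begin{equation}\label{eq:pseudo}
\E[\,y\,\Phi_j(v)\mid u\,]\approx\pm s_j(u).
\end{equation}
The product $y\Phi_j(v)$ has polynomial variance. Regressing it on $u$ therefore learns the offset.

\paragraph{Extensions:}
The construction of $\Phi_j$ does not use that $s_j$ is affine. We can thus apply it layer by layer. This trains networks of any constant depth in polynomial time, provided each layer receives its own $O(\log k)$ design coordinates (Theorem~\ref{thm:deep}).

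\subsection{Related works}

\paragraph{Algorithms for two-layer networks:}
We take the cross-moment tensors and the form of the rank condition from \citet{JSA}. \citet{ATV} handle ReLU networks with biases, for Gaussian input and a rank condition of constant order. They combine consecutive Hermite orders and use the three-term recurrence to find the biases. Our Theorem~\ref{thm:weak} extends that idea from a scalar bias to an unknown affine function of $u$. If $r=O(\log k)$ and the $w_j$ are parallel, the rank condition on the full weight vectors first holds at order $\Omega(\log k)$. The tensors used by these two methods then have $d^{\Omega(\log k)}$ entries, even for Gaussian $u$.

\citet{Gao} estimate the score functions of a smooth density, and \citet{Ge} treat symmetric inputs with vector outputs. \citet{GK} allow any distribution on the unit ball for sigmoids with bounded weights. For Gaussian input, recent works remove the rank condition for bias-free ReLU networks with positive output weights \citep{Zheng,DDWZ} or with a bounded number of negative ones \citep{LY}. \citet{CKM} remove it by querying the whole input. To our knowledge, no earlier guarantee confines both the distributional and the rank assumption to a small block of coordinates.

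\paragraph{Lower bounds:}
Without a rank condition, learning is hard even for Gaussian input \citep{DKKZ,Goel,LZZ}. Our lower bound follows the hidden-subspace approach of \citet{DKKZ} and the counting argument of \citet{Sz}. It applies to every separated choice of the $c_j$, including a random one. Logarithmic dimension plays a related role for Gaussian mixtures \citep{Anderson,Qiao}.

\paragraph{Special regressors:}
\citet{Lewbel} uses one regressor with known conditional density to transform a binary response into a variable that is linear in the other regressors. This is the single-neuron precursor of~\eqref{eq:pseudo}. With $k$ neurons, the transformation must also cancel $k-1$ unknown neurons, and this determines how many such regressors are needed.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|X\|_p=(\E|X|^p)^{1/p}$ for a random variable. Let $\tilde u=(1,u)$. Let $Z$ be a standard normal variable with density $\phi$. The Hermite polynomials are defined by $\phi^{(i)}=(-1)^i\He_i\phi$, and $h_i=\He_i/\sqrt{i!}$. We use Gaussian hypercontractivity: a polynomial $P$ of degree $i$ satisfies $\|P(v)\|_p\le(p-1)^{i/2}\|P(v)\|_2$ for $p\ge2$.

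Symmetric tensors of order $i$ over $\R^r$ are stored in an orthonormal basis, which takes at most $\binom{r+i}{i}$ numbers. Running times count arithmetic operations. Logarithms are natural.

\subsection{Problem formulation}
The activation $\sigma$ is the step function $1_{\{z>0\}}$, the ReLU $\max\{z,0\}$, or the logistic function $1/(1+e^{-z})$. For the first two, $\|c_j\|=1$ can be arranged by rescaling whenever $c_j\neq0$. For the logistic function it is an assumption.

The learner receives i.i.d.\ copies of $(u,v,y)$. Let $f=\E[y\mid u,v]$, and define the {\em approximation error}
$$\eta:=\|f-\tilde f\|_2 .$$
The realizable setting is $\eta=0$. The noise $y-f$ may depend on the input. The goal is a network $\hat f$ with risk $\E|\hat f-\tilde f|^2\le\epsilon^2$, where $0<\epsilon<1/2$. The learner knows $\sigma$, $k$, and the numerical bounds in Section~\ref{sec:risk}.

\section{PS-LIFT Algorithm}\label{sec:alg}

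Algorithm~\ref{alg:main}, which we call PS-LIFT for its use of partial scores, is the method for strong effects. It depends on an order $q\geq1$ at which the tensors $c_j^{\otimes q}$ are linearly independent. The numerical parameters are set in Appendix~\ref{app:strong}.

\begin{algorithm}[h]
\caption{PS-LIFT}\label{alg:main}
\begin{algorithmic}[1]
\STATE Estimate $\E[y\,\Sc_i(v)]$ for $2q+1\le i\le O(q)$, and decompose these tensors to obtain directions $\hat c_j$.
\STATE Form the polynomials $\Psi_{j,i}$ in~\eqref{eq:filter}.
\STATE Combine them into $\Psi_j^{(0)}$ and $\Psi_j^{(1)}$ using Lemma~\ref{lem:readout}. Let $\hat a_j$ be the empirical mean of $y\Psi_j^{(0)}(v)$. Drop $j$ if $|\hat a_j|$ is small, and otherwise set $\Phi_j=\Psi_j^{(1)}/\hat a_j$.
\STATE Regress $y\Phi_j(v)$ on $\tilde u$ to obtain $\hat s_j$.
\STATE Regress $y$ on the constant $1$ and the features $\sigma\bigl(\pm(\hat s_j(u)+\inner{\hat c_j,v})\bigr)$, and return the fit.
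\end{algorithmic}
\end{algorithm}

Each step uses fresh samples.

\subsection{Partial score functions}
Let $p$ be the density of $v$ alone, and normalize its score functions as
$$\Sc_i(v):=\frac{(-1)^i}{\sqrt{i!}}\,\frac{\nabla^{(i)}p(v)}{p(v)} .$$
The coordinates of $\Sc_i(v)$ are orthonormal polynomials of degree $i$, and $\inner{\Sc_i(v),c^{\otimes i}}=h_i(\inner{c,v})$ for unit $c$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\bigl[\sigma(s+\inner{c,v})\,\Sc_i(v)\bigr]=\lambda_i(s)\,c^{\otimes i},\qquad
\lambda_i(s):=\E[\sigma(s+Z)h_i(Z)]=\frac{(\sigma*\phi)^{(i)}(s)}{\sqrt{i!}} .
\end{equation}
Conditioning on $u$, we obtain for $i\ge1$ and square-integrable $g$ that
\begin{equation}\label{eq:moment}
\E\bigl[\tilde f\,g(u)\,\Sc_i(v)\bigr]=\sum_{j\in[k]}a_j\,\E\bigl[g(u)\lambda_i(s_j(u))\bigr]\;c_j^{\otimes i}.
\end{equation}
The unknown distribution affects only the coefficients of this decomposition.

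\subsection{Tensor decomposition}\label{sec:decomp}
Those coefficients may be arbitrarily small. We therefore use a variant of Jennrich's algorithm \citep{Harshman,BCMV} that finds the large components with no gap between them and the small ones.

Draw $g_1,g_2\sim\mathcal N(0,I_r)$ once. Put $g_\zeta=g_1\cos\zeta+g_2\sin\zeta$ and $\Lambda=\|g_1\|+\|g_2\|$. View the estimated tensor $\widehat T$ as a linear map $\widehat M$ from symmetric tensors of order $i-q-1$ to those of order $q+1$. For each $\zeta$ in a grid of mesh $\xi$ in $[0,\pi]$, solve the generalized eigenvalue problem
\begin{equation}\label{eq:eig}
\max_z\ \|\widehat Mz\|\quad\text{subject to}\quad
\frac{\theta^2}{\kappa^2}\|z\|^2+\frac{\|(\widehat Mz)(g_\zeta)\|^2}{(2\Lambda\xi)^2}\le2 .
\end{equation}
Here $(\cdot)(g_\zeta)$ contracts one mode, $\theta$ is a threshold on the coefficients, and $\kappa$ is the conditioning parameter in (C2) below. If the value is at least $1/2$, output the top left singular vector of the first-mode matricization of $\widehat Mz$.

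\subsection{Isolating a neuron}
After merging outputs that nearly agree up to sign, we have directions $\hat c_j$, $j\in S$. Let $\widehat G_i=(\inner{\hat c_j,\hat c_l}^i)_{j,l\in S}$ and
\begin{equation}\label{eq:filter}
\Psi_{j,i}(v):=\sum_{l\in S}(\widehat G_i^{-1})_{jl}\,h_i(\inner{\hat c_l,v}),\qquad i>q .
\end{equation}
By~\eqref{eq:stein}, this polynomial cancels the other neurons in $S$, whatever their offsets. Up to signs, $\E[y\Psi_{j,i}\mid u]\approx a_j\lambda_i(s_j(u))$.

\subsection{Reading out the offset}
For $t\in\{0,1\}$ we construct coefficients with $\sum_{i>q}\beta_i^{(t)}\lambda_i(s)\approx s^t$, and set
$$\Psi_j^{(t)}:=\sum_i\beta_i^{(t)}\Psi_{j,i}.$$
Then $\E[y\Psi_j^{(t)}\mid u]\approx a_js_j(u)^t$, which gives~\eqref{eq:pseudo}. The coefficients do not depend on the distribution of $u$.

\section{Risk Bounds}\label{sec:risk}

\paragraph{Conditions for Theorem~\ref{thm:strong}:}
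\begin{itemize}
\item[(C1)] {\bf Boundedness.} For some $R,Y\ge2$, we have $|a_j|\le R$ for $0\le j\le k$, $\|(b_j,w_j)\|\le R$ for $j\in[k]$, and $\|y\|_8\le Y$. Also, $(\E\|\tilde u\|^p)^{1/p}\le Rp$ for all $p\ge1$.
\item[(C2)] {\bf Non-degeneracy of design weights.} For some $q,\kappa\ge1$, the Khatri--Rao power $[c_1^{\otimes q}\cdots c_k^{\otimes q}]$ has $k$-th singular value at least $1/\kappa$.
\item[(C3)] {\bf Strong effects.} For some $K\ge1$, we have $\|s_j\|_p\le K\sqrt p$ for all $j$ and all $p\ge q$.
\end{itemize}

We assume no density for $u$, no lower bound on its covariance or on $|a_j|$, and no rank condition on the $w_j$. We also do not assume that any coefficient in~\eqref{eq:moment} is nonzero.

\begin{theorem}[PS-LIFT guarantees: strong effects]\label{thm:strong}
Assume (C1)--(C3), and let
$$\Gamma:=2^q\binom{r+q}{q}\,\frac{dkR\kappa}{\epsilon}.$$
There is a constant $C=C(K)$ such that the following holds if $\eta\le\Gamma^{-C}$. With $(Y\Gamma)^C$ samples and time, Algorithm~\ref{alg:main} returns a two-layer network $\hat f$ with at most $2k$ neurons, and $\E|\hat f-\tilde f|^2\le\epsilon^2$ with probability at least $1-\epsilon$.
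\end{theorem}

For example, suppose $r=O(\log k)$ and the lines spanned by the $c_j$ are separated by a fixed angle. By diagonal dominance of the Gram matrix, (C2) holds with $\kappa=2$ and $q=O(\log k)$. The running time is then polynomial.

\paragraph{Conditions for Theorem~\ref{thm:weak}:}
We replace (C3) by the following condition.
\begin{itemize}
\item[(C4)] {\bf Active neurons.} For some $\alpha>0$ and all $j$, we have $\E[1_{\{|s_j|\le1\}}\tilde u\tilde u^\top]\succeq\alpha\,\E[\tilde u\tilde u^\top]$.
\end{itemize}
In words, the covariates at which $v$ can easily switch the neuron carry a share of the second moment in every direction.

\begin{theorem}[Guarantees for weak effects]\label{thm:weak}
Let $\sigma$ be the step function or the ReLU. Assume (C1), (C2) and (C4), and let $\Gamma_1:=(dqrR)^q\,k\kappa/(\alpha\epsilon)$. There is an absolute constant $C$ such that the following holds if $\eta\le\Gamma_1^{-C}$. With $(Y\Gamma_1)^C$ samples and time, the algorithm in Appendix~\ref{app:weak} returns a two-layer network with at most $2k$ neurons whose risk is at most $\epsilon^2$ with probability at least $1-\epsilon$.
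\end{theorem}

\section{Lower Bound on the Number of Design Coordinates}

A statistical query (SQ) algorithm with tolerance $\tau$ submits functions $\psi(x,y)\in[-1,1]$ and receives $\E\psi$ up to an adversarial error of at most $\tau$. Its {\em cost} is the larger of $1/\tau$ and the number of queries.

\begin{theorem}[SQ lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $c_1,\dots,c_k\in\R^r$ be any unit vectors with pairwise distances at least $\Delta\in(0,1]$. Let $K\ge1$, $d\ge CK^3k$ and $\binom{r+m}{m}<k$. Put
$$\epsilon^2:=\frac{c\,\Delta^3}{K^3k^2},\qquad\vartheta:=\Bigl(\frac{3}{4K}\Bigr)^m,$$
and suppose $\vartheta\le\epsilon^2$. There is a family of realizable step networks with these design weights, binary labels and $u\sim\mathcal N(0,I_d)$, on which every SQ algorithm that attains risk $\epsilon^2$ with probability $1/2$ has cost at least $(2\vartheta)^{-1/2}$. The family satisfies (C1) with $R=O(K+\sqrt d)$, (C3) with the given $K$, and (C4) with $\alpha=\Omega(K^{-3})$.
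\end{theorem}

\begin{corollary}[Thresholds for random design weights]\label{cor:threshold}
Let $r,k\ge2$, and let the $c_j$ be independent uniform unit vectors. With probability at least $1-1/k$, the following hold.
\begin{enumerate}
\item[(a)] For fixed $K$ and $r=\Omega(\log k)$, Theorem~\ref{thm:strong} gives time $\poly(d,k,r,R,Y,1/\epsilon)$. For $r=o(\log k)$, the SQ cost is $k^{\omega(1)}$, already with $K=1$ and $d,R,Y,1/\epsilon\le\poly(k)$. For these parameters and $r\le c_0\log k$, where $c_0$ is a small constant, both bounds have the form $k^{k^{\Theta(1/r)}}$.
\item[(b)] For $r=k^{\Omega(1)}$, Theorem~\ref{thm:weak} gives time $\poly(d,k,r,R,Y,1/\alpha,1/\epsilon)$. For $r=k^{o(1)}$, the SQ cost is $k^{\omega(1)}$, already with $d,R,Y,1/\alpha,1/\epsilon\le\poly(k)$.
\end{enumerate}
\end{corollary}

\section{Discussions and Extensions}

\subsection{Networks with more layers}
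Let $v^{(1)},\dots,v^{(D)}$ be independent standard Gaussian vectors in $\R^r$, independent of $u$. Set $x^{(0)}=u$, and for $l\in[D]$ and $j\in[k]$ let
$$s_j^{(l)}=\inner{w_j^{(l)},x^{(l-1)}}+b_j^{(l)},\qquad
x_j^{(l)}=\sigma\bigl(s_j^{(l)}+\inner{c_j^{(l)},v^{(l)}}\bigr),\qquad
\tilde f=a_0+\inner{a,x^{(D)}},$$
where $\|c_j^{(l)}\|=1$. The learner observes $u$, the $v^{(l)}$ and $y$, but no hidden neuron.

\begin{theorem}[Constant depth]\label{thm:deep}
Suppose (C1)--(C3) hold for the weights and offsets of every layer, with the label bound replaced by $\|y\|_{2^{D+2}}\le Y$. Then a recursive version of PS-LIFT has the guarantee of Theorem~\ref{thm:strong} with $C=C(K,D)$. Its output has $D$ hidden layers of width at most $(2k)^D$.
\end{theorem}

For fixed $D$, condition (C3) passes from the first layer to the others, with a larger constant, if their biases and the $\ell_1$ norms of their vectors $w_j^{(l)}$ are $O(1)$.

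\subsection{Designs that depend on the covariates}
Suppose $v$ is drawn from a known conditional density $p(v\mid u)\ge p(v)/B$, where $p(v)$ is the Gaussian density. Keep each example with probability $p(v)/(B\,p(v\mid u))$. The kept examples have the original distribution of $u$, an independent Gaussian $v$, and the same $f$. Our theorems apply to them at an extra factor $O(B)$ in samples, with the conditions and the risk read under the Gaussian design. The density $p(v\mid u)$ need not be smooth.

\section{Proof Sketch}

The polynomials~\eqref{eq:filter} separate the neurons only at high orders $i$. At these orders the response $\lambda_i(s)$ oscillates in $s$, and its mean under an unknown distribution can vanish. The following lemma removes both difficulties.

\begin{lemma}[Read-out]\label{lem:readout}
Let $K\ge1$, $t\in\{0,1\}$ and $\delta\in(0,1)$. Let $m\geq1$ be an integer and put $L=m+\lceil\log(1/\delta)\rceil$. There are explicit numbers $\beta_m,\dots,\beta_M$, with $M=O_K(L)$ and $\sum_i|\beta_i|\le e^{O_K(L)}$, such that
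$$\Bigl\|\sum_{i=m}^M\beta_i\lambda_i(s)-s^t\Bigr\|_2\le\delta$$
for every random variable $s$ satisfying $\|s\|_p\le K\sqrt p$ for all $p\ge m$.
\end{lemma}

To prove it, we integrate $s^t$ a total of $m$ times, multiply by a wide cutoff of the form polynomial times Gaussian, and differentiate $m$ times. This moves the oscillations to a region that $s$ rarely visits. The price is exponential in $m$, with no $\log m$ in the exponent, and so it is polynomial when $m=O(\log k)$.

The case $t=0$ shows that every neuron has a visible coefficient in one of $O(q)$ tensors. The case $t=1$ gives the labels~\eqref{eq:pseudo}.

For the lower bound, when $\binom{r+m}{m}<k$ we can choose output weights that annihilate all polynomials of degree at most $m$ in the $c_j$. We give all neurons the same covariate direction. Networks with nearly orthogonal such directions then have correlation exponentially small in $m$.

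\section{Conclusion}
Tensor methods need a known density and non-degenerate weights on only $O(\log k)$ input coordinates, provided these coordinates have strong effects. For SQ algorithms this order cannot be improved. We have not optimized the exponents, which are large, and our bounds allow only an inverse polynomial approximation error. The lower bound is for step networks with parallel covariate weights. It would be interesting to know whether fewer design coordinates suffice when the $w_j$ are also non-degenerate, and whether all layers of a deep network can share one design block.

\appendix

\section{Analysis of the Components}

Write $A_i=[c_1^{\otimes i}\cdots c_k^{\otimes i}]$ and $G_i=A_i^\top A_i$. For $i\ge q$, the matrix $G_i-\kappa^{-2}I$ is the entrywise product of the positive semidefinite matrices $G_q-\kappa^{-2}I$ and $G_{i-q}$. By the Schur product theorem,
\begin{equation}\label{eq:schur}
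G_i\succeq\kappa^{-2}I\qquad(i\ge q).
\end{equation}
The $2\times2$ principal submatrices of $G_q$ also give
\begin{equation}\label{eq:sep}
1-|\inner{c_j,c_l}|\ge\frac{1-|\inner{c_j,c_l}|^q}{q}\ge\frac1{q\kappa^2}\qquad(j\ne l).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:readout}}
Let $J=\lceil e^3(4K)^4L\rceil$, and define
$$\Pi(z)=\frac{z^{m+t}}{(m+t)!},\qquad\chi(z)=e^{-z^2/2}\sum_{l<J}\frac{(z^2/2)^l}{l!},\qquad F=(\Pi\chi)^{(m)} .$$
Note that $\Pi^{(m)}(s)=s^t$.

\paragraph{Approximation error:}
For complex $z$, let $N$ be Poisson with mean $|z|^2/2$. Since $|e^{-z^2/2}|\,e^{|z|^2/2}=e^{(\operatorname{Im}z)^2}$,
$$|1-\chi(z)|\le e^{(\operatorname{Im}z)^2}\Pr[N\ge J]\le e^{(\operatorname{Im}z)^2}\bigl(|z|^2/J\bigr)^L .$$
The last step is Markov's inequality for $N(N-1)\cdots(N-L+1)$, whose mean is $(|z|^2/2)^L$, together with $J\ge2L$. Apply Cauchy's estimate to $\Pi(1-\chi)$ on the circle of radius $\sqrt m$ around a real point $s$. This gives
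$$|F(s)-s^t|\le m^{-m/2}\,e^m\,J^{-L}\,(|s|+\sqrt m)^{m+t+2L}.$$
The exponent $m+t+2L$ is at most $4L$, and $\||s|+\sqrt m\|_{8L}\le4K\sqrt L$. Hence
$$\|F(s)-s^t\|_2\le e^m\Bigl(\frac Lm\Bigr)^{m/2}\sqrt L\,\Bigl(\frac{(4K)^4L}{J}\Bigr)^L\le e^{2L}e^{-3L}\le\frac\delta2 .$$

\paragraph{Coefficients for the step function and the ReLU:}
We have $\Pi\chi=P\phi$ for a polynomial $P$ of degree less than $m+2J$. For $n=m+t+2l$,
$$\E Z^{2n}\le2^nn!\le6^n(m+t)!\,(l!)^2 .$$
Summing over the monomials of $P$ gives $\|P(Z)\|_2\le e^{O(J)}/\sqrt{m!}$. Expand $P=\sum_n(-1)^np_nh_n$, so that $|p_n|\le\|P(Z)\|_2$ and $F=\sum_np_n\phi^{(n+m)}/\sqrt{n!}$.

Let $\nu=1$ for the step function and $\nu=2$ for the ReLU. By~\eqref{eq:stein},
\begin{equation}\label{eq:lambda}
\sqrt{(n+\nu)!}\;\lambda_{n+\nu}=\phi^{(n)}\qquad(n\ge0).
\end{equation}
Thus $F=\sum_i\beta_i\lambda_i$ with $\beta_{n+m+\nu}=p_n\sqrt{(n+m+\nu)!/n!}$. Since
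$$(n+m+\nu)!/n!\le2^{n+m+\nu}(m+\nu)!\le e^{O(J)}m!,$$
we obtain $\sum_i|\beta_i|\le e^{O(J)}$. All orders used lie between $m$ and $O(J)$.

\paragraph{Coefficients for the logistic function:}
Here $\sigma'$ has Fourier transform $\pi\omega/\sinh(\pi\omega)$. Expanding its reciprocal in powers of $\omega$ and inverting the transform gives, for $i\ge1$,
$$\lambda_i^{\rm step}=\sum_{l\ge0}\frac{(-1)^l\pi^{2l}}{(2l+1)!}\sqrt{\frac{(i+2l)!}{i!}}\;\lambda_{i+2l}^{\rm logistic}.$$
The Gaussian factor in the transform justifies the interchange of sum and integral. The $l$-th coefficient has absolute value at most $2^{i/2}(2\pi^2)^l/\sqrt{(2l)!}=O(2^{i/2}e^{-l})$, and $|\lambda_n^{\rm logistic}|\le1$. Substitute this series into the expansion of $F$ for the step function. Truncating at a large enough multiple of $J$ changes $F$ by at most $\delta/2$ uniformly, and the bounds on $M$ and $\sum_i|\beta_i|$ keep their form. \qed

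\subsection{Tensor decomposition guarantees}

\begin{lemma}\label{lem:decomp}
Assume (C2). Let $\tau\in(0,1)$ and $\xi=(\tau/(2kqr\kappa))^{C}$ for a large absolute constant $C$. With probability at least $1-\tau$ over $g_1,g_2$, the following holds for all $\theta>0$, all $i\ge2q+1$, all $T=\sum_j\mu_jc_j^{\otimes i}$, and all symmetric $\widehat T$ with $\|\widehat T-T\|\le\xi\theta/(2\kappa)$. Every output of the procedure in Section~\ref{sec:decomp} is within $\tau$ of some $\pm c_j$. Every $j$ with $|\mu_j|\ge\theta$ is represented by such an output.
\end{lemma}

\begin{proof}
For $j\ne l$, the projection of $[g_1\ g_2]$ onto the span of $c_j,c_l$ is a standard Gaussian $2\times2$ matrix. Its least singular value is below $t$ with probability $O(t)$, because the distance of each column from the span of the other is distributed as $|Z|$. By~\eqref{eq:sep}, the least singular value of $[c_j\ c_l]$ is at least $1/(\kappa\sqrt q)$. A union bound gives, with probability $1-\tau$, both $\Lambda=O(\sqrt r/\tau)$ and the following property for some $\gamma=\Omega(\tau/(k^2\kappa\sqrt q))$: for every $\zeta$, at most one $j$ has $|\inner{g_\zeta,c_j}|<\gamma$.

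The exact map is $M=A_{q+1}\Diag(\mu)A_{i-q-1}^\top$. Whenever $\|z\|\le\sqrt2\kappa/\theta$, we have $\|(\widehat M-M)z\|\le\xi$.

Let $z$ be feasible in~\eqref{eq:eig}, and write $Mz=\sum_l\omega_lc_l^{\otimes(q+1)}$. Then
$$\Bigl\|\sum_l\omega_l\inner{g_\zeta,c_l}\,c_l^{\otimes q}\Bigr\|\le2\sqrt2\,\Lambda\xi+\Lambda\xi\le4\Lambda\xi .$$
Let $j_0$ minimize $|\inner{g_\zeta,c_l}|$ over $l$. By (C2), the vector $(\omega_l)_{l\ne j_0}$ has norm at most $4\kappa\Lambda\xi/\gamma$. Therefore
$$\|\widehat Mz-\omega_{j_0}c_{j_0}^{\otimes(q+1)}\|\le\xi':=\xi+4\sqrt k\,\kappa\Lambda\xi/\gamma .$$
If $\|\widehat Mz\|\ge1/2$, then $|\omega_{j_0}|\ge1/4$. The matricization is then an $\xi'$-perturbation of a rank-one matrix of norm at least $1/4$. Its top left singular vector is within $O(\xi')\le\tau$ of $\pm c_{j_0}$.

Conversely, let $|\mu_j|\ge\theta$. By~\eqref{eq:schur}, some $z$ with $\|z\|\le\kappa/\theta$ has $Mz=c_j^{\otimes(q+1)}$. Some grid point has $|\inner{g_\zeta,c_j}|\le\Lambda\xi<\gamma$, so that $j_0=j$ there. At this point $\|(\widehat Mz)(g_\zeta)\|\le2\Lambda\xi$. Hence $z$ is feasible, with value at least $1-\xi$.
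\end{proof}

\subsection{Isolation guarantees}
We use the following continuity bound. If $s,\hat s$ are functions of $u$, and $c,\hat c$ are unit vectors, with $\|s-\hat s\|_2\le\tau$ and $\|c-\hat c\|\le\tau\le1$, then
\begin{equation}\label{eq:cont}
\|\sigma(s+\inner{c,v})-\sigma(\hat s+\inner{\hat c,v})\|_2=O(\sqrt\tau).
\end{equation}
This is immediate for Lipschitz $\sigma$. For the step function, condition on $u$. The sum and the difference of the two arguments are independent, and the sum has bounded density. The outputs differ only if the sum is at most the difference in absolute value. This has conditional probability $O(|s-\hat s|+\tau)$, which proves~\eqref{eq:cont}.

Take $\tau\le1/(4kq\kappa^2)$ in Lemma~\ref{lem:decomp}. Pool the outputs for all tensors, and discard any vector that is within $2\tau$ of an earlier kept vector, up to sign. By~\eqref{eq:sep}, exactly one vector $\hat c_j$ remains for each represented neuron. Let $S\subseteq[k]$ be the set of these neurons, and choose signs $\varsigma_j$ with $\|\hat c_j-\varsigma_jc_j\|\le\tau$.

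\begin{lemma}\label{lem:isolate}
Suppose $S$ contains every $j$ with $|a_j|\ge\theta_0$. There are $a_j'\in\{\pm a_j\}$ such that, for all $j\in S$ and $i>q$, we have $\|\Psi_{j,i}\|_2\le2\kappa$ and
$$\bigl\|\E[y\Psi_{j,i}\mid u]-a_j'\lambda_i(\varsigma_js_j)\bigr\|_2\le\mathcal E:=2\kappa\bigl(\eta+k\theta_0+O(kR\sqrt\tau)\bigr).$$
\end{lemma}

\begin{proof}
The matrix $\widehat G_q$ is within $2kq\tau\le1/(2\kappa^2)$, in spectral norm, of the Gram matrix of the tensors $(\varsigma_jc_j)^{\otimes q}$. As in~\eqref{eq:schur}, it follows that $\widehat G_i\succeq I/(2\kappa^2)$. Thus $\|\Psi_{j,i}\|_2^2=(\widehat G_i^{-1})_{jj}\le2\kappa^2$.

Define $f_S$ from $\tilde f$ as follows. For $l\in S$, replace $c_l$ by $\varsigma_l\hat c_l$. For $l\notin S$, replace the neuron by its conditional mean given $u$. Each activation has conditional variance at most one, so~\eqref{eq:cont} gives $\|f-f_S\|_2\le\eta+k\theta_0+O(kR\sqrt\tau)$.

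Each of our activations satisfies $\sigma(-z)=1-\sigma(z)$ or $\sigma(-z)=\sigma(z)-z$. Hence $f_S$ equals $\sum_{l\in S}a_l'\sigma(\varsigma_ls_l+\inner{\hat c_l,v})$ plus a function that is affine in $v$ for fixed $u$. Since $i\ge2$, that function is orthogonal to $\Psi_{j,i}$. Equations~\eqref{eq:stein} and~\eqref{eq:filter} now give $\E[f_S\Psi_{j,i}\mid u]=a_j'\lambda_i(\varsigma_js_j)$. The conditional Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Regression guarantees}
Consider least squares over a ball of radius $B$, where the label and the norm of the feature vector have $L^4$ norm at most $B$. With $n$ samples and probability $1-\delta$, Chebyshev's inequality bounds the errors of the empirical second moment matrix and label correlation by $O(B^2/\sqrt{n\delta})$. The excess risk over the ball is therefore $O(B^4/\sqrt{n\delta})$. No condition on the covariance is needed.

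\begin{lemma}\label{lem:last}
Suppose we have at most $k$ pairs $(\hat s_j,\hat c_j)$, and that $B\ge2$ bounds all $\|\hat s_j\|_4$ and $\|s_j\|_2$. Suppose every $j$ with $|a_j|\ge\delta$ has a pair with $\|\hat s_j-\varsigma_js_j\|_2\le\delta$ and $\|\hat c_j-\varsigma_jc_j\|\le\delta$. Run Step~5 of Algorithm~\ref{alg:main} over the ball of radius $R\sqrt{k+1}$, with $\poly(kRBY/\delta)$ samples. With probability $1-\delta$,
$$\|\hat f-\tilde f\|_2\le2\eta+O\bigl(k(R+B)\sqrt\delta\bigr).$$
\end{lemma}

\begin{proof}
Keep $a_0$, and for each $j$ with $|a_j|\ge\delta$ give weight $a_j$ to the correctly oriented feature. By~\eqref{eq:cont}, this feasible network is within $O(kR\sqrt\delta)+k\delta(B+1)$ of $\tilde f$. Apply the excess risk bound and the triangle inequality.
\end{proof}

\section{Proof of Theorems~\ref{thm:strong} and~\ref{thm:deep}}\label{app:strong}

In this appendix, implicit constants may depend on $K$ and $D$. We first prove the precise form of~\eqref{eq:pseudo}.

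\begin{lemma}[Labels for hidden neurons]\label{lem:peel}
In~\eqref{eq:net}, let the $s_j$ be arbitrary measurable functions of $u$. Assume (C2), (C3), $|a_j|\le R$ and $\|y\|_4\le Y$. For $\delta\in(0,1)$ let $\Gamma_0=2^q\binom{r+q}{q}kR\kappa/\delta$, and suppose $\eta\le\Gamma_0^{-C}$ for a large $C=C(K)$. With $(Y\Gamma_0)^{O(1)}$ samples and time, and with probability $1-\delta$, Steps~1--3 return pairs $(\hat c_j,\Phi_j)$ for a set of neurons that includes all $j$ with $|a_j|\ge\delta$. They satisfy
$$\|\hat c_j-\varsigma_jc_j\|\le\delta,\qquad\|\E[y\Phi_j\mid u]-\varsigma_js_j\|_2\le\delta,\qquad\deg\Phi_j=O(\log\Gamma_0),\qquad\|\Phi_j\|_2\le\Gamma_0^{O(1)} .$$
\end{lemma}

\begin{proof}
{\em Parameters.} Let $\delta_1=\delta^2/(14KR\sqrt q)$. Take $\beta^{(0)},\beta^{(1)}$ from Lemma~\ref{lem:readout} with $m=q+1$ and accuracy $\delta_1$. They use orders $O(\log\Gamma_0)$, and $\sum_i|\beta_i^{(t)}|\le\Gamma_0^{O(1)}$. Next choose $\theta_0$ and $\tau$ as inverse powers of $\Gamma_0$, and take $C$ large, so that
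$$\theta_0\le\delta,\qquad\tau\le\frac{\delta}{4kq\kappa^2},\qquad\mathcal E\sum_i|\beta_i^{(t)}|\le\delta_1\quad(t=0,1).$$

{\em Directions.} Apply Lemma~\ref{lem:readout} again, with $m=2q+1$, $t=0$ and accuracy $1/2$, and take expectations. For each $j$, there is an order $2q+1\le i\le O(q)$ with $|\E\lambda_i(s_j)|\ge e^{-O(q)}$. Thus every neuron with $|a_j|\ge\theta_0$ has a coefficient of size at least $\theta:=\theta_0e^{-O(q)}$ in one of the tensors~\eqref{eq:moment} with $g=1$.

These tensors have $\Gamma_0^{O(1)}$ coordinates. Indeed, $\binom{r+nq}{nq}\le\binom{r+q}{q}^n$, since a monomial of degree at most $nq$ is a product of $n$ monomials of degree at most $q$. Using $y$ in place of $\tilde f$ changes each tensor by at most $\eta$, by Bessel's inequality. Each coordinate of $y\Sc_i(v)$ has variance at most $3^iY^2$, by hypercontractivity. So $(Y\Gamma_0)^{O(1)}$ samples give the accuracy required in Lemma~\ref{lem:decomp}, except with probability $\delta/4$. The hypothesis of Lemma~\ref{lem:isolate} follows.

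{\em Labels.} Condition (C3) is unchanged by the signs $\varsigma_j$. Lemmas~\ref{lem:readout} and~\ref{lem:isolate} therefore give
$$\bigl\|\E[y\Psi_j^{(t)}\mid u]-a_j'(\varsigma_js_j)^t\bigr\|_2\le2R\delta_1,\qquad\|\Psi_j^{(t)}\|_2\le\Gamma_0^{O(1)} .$$
By hypercontractivity, $y\Psi_j^{(0)}$ has variance at most $Y^2\Gamma_0^{O(1)}$. Hence $|\hat a_j-a_j'|\le3R\delta_1\le\delta/2$ for all $j\in S$, except with probability $\delta/4$. Keep the indices with $|\hat a_j|\ge\delta/2$. These include all $j$ with $|a_j|\ge\delta$. Since $\|s_j\|_2\le K\sqrt{2q}$, each kept index satisfies
$$\|\E[y\Phi_j\mid u]-\varsigma_js_j\|_2\le\frac2\delta\bigl(2R\delta_1+3R\delta_1K\sqrt{2q}\bigr)\le\delta .$$
The bounds on the degree and norm of $\Phi_j$ follow from those for $\Psi_j^{(1)}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:strong} and~\ref{thm:deep}]
We prove Theorem~\ref{thm:deep} by induction on $D$. Theorem~\ref{thm:strong} is the case $D=1$. For $D=0$, take the target to be an affine function of $u$ with coefficient norm at most $R$. Least squares over that ball has error at most $2\eta+\epsilon/2$ with polynomially many samples.

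Let $D\ge1$. Regard $u'=(u,v^{(1)},\dots,v^{(D-1)})$ as the covariate and $v^{(D)}$ as the design. Each $\pm s_j^{(D)}$ is a network of depth $D-1$ in $u'$ that satisfies the conditions.

Fix $\delta=\Gamma^{-C'}$, with $C'$ chosen below. Let $\delta'\le\delta$ be an approximation error that the depth $D-1$ algorithm tolerates at target accuracy $\delta$. By induction, $\delta'$ can be taken to be an inverse power of $\Gamma$. It does not depend on the moment bound for the labels, so there is no circularity in the next step.

Apply Lemma~\ref{lem:peel} with accuracy $\delta'$. The label $y_j=y\Phi_j(v^{(D)})$ satisfies
$$\|\E[y_j\mid u']-\varsigma_js_j^{(D)}\|_2\le\delta',\qquad
\|y_j\|_{2^{D+1}}\le Y\|\Phi_j\|_{2^{D+2}}\le Y\Gamma^{O(1)},$$
by H\"older's inequality and hypercontractivity. Run the depth $D-1$ algorithm on fresh examples $(u',y_j)$. In time $(Y\Gamma)^{O(1)}$ it returns $\hat s_j$ with $\|\hat s_j-\varsigma_js_j^{(D)}\|_2\le\delta$.

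All fitted coefficient vectors have norm at most $R\sqrt{k+1}$. Hence Lemma~\ref{lem:last} applies with $B=(kR)^{O(D)}$, which does not depend on $\delta$. For large $C'$, and then large $C$, its error bound is at most $\epsilon$. The total failure probability is at most $(k+2)\delta\le\epsilon$. The last hidden layer has at most $2k$ neurons and uses at most $k$ subnetworks, which gives the width bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

The algorithm weights the tensors by monomials of $u$, and replaces Steps~3--4 by a linear system. Let $I=\{2q,2q+1\}$, and let $\mathcal U$ be the set of monomials in $u$ of degree at most $2q+3$. By (C1), the following are all at most $\Gamma_1^{O(1)}$: the size of $\mathcal U$, the norms $\|g\|_4$ for $g\in\mathcal U$, and the sum of the absolute coefficients of $\He_n(s_j(u))$ for $n\in I$.

For $|s|\le1$, the recurrence $n\He_{n-1}=s\He_n-\He_{n+1}$ gives
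$$\max\{|\He_{n-1}|,|\He_n|\}\le2\max\{|\He_n|,|\He_{n+1}|\}.$$
Since $\He_0=1$, we get $\max_{n\in I}|\He_n(s)|\ge4^{-q}$. By (C4), every affine function $\ell(u)$ therefore satisfies
\begin{equation}\label{eq:coercive}
\sum_{n\in I}\E\bigl[\ell^2\He_n(s_j)^2\phi(s_j)\bigr]\ge16^{-q}\phi(1)\,\alpha\,\E[\ell^2].
\end{equation}

\paragraph{Directions:}
Take $\ell=1$ in~\eqref{eq:coercive} and expand one factor $\He_n(s_j)$ into monomials. By~\eqref{eq:lambda}, for each $j$ there are $g\in\mathcal U$ and $n\in I$ with $|\E[g\lambda_{n+\nu}(s_j)]|\ge\Gamma_1^{-O(1)}$.

Estimate and decompose all the tensors $\E[y\,g(u)\,\Sc_{n+\nu}(v)]$ for $g\in\mathcal U$ and $n\in I$. Each has order at least $2q+1$ and differs from~\eqref{eq:moment} by at most $\eta\|g\|_2$. The coordinates of its estimator have variance at most $Y^2\Gamma_1^{O(1)}$. By Lemma~\ref{lem:decomp}, we can satisfy the hypothesis of Lemma~\ref{lem:isolate} and make $\mathcal E$ smaller than any fixed inverse power of $\Gamma_1$. Since (C4) is unchanged by signs, we now write $a_j,s_j$ for $a_j',\varsigma_js_j$.

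\paragraph{Offsets:}
Fix $j\in S$, and define the linear functionals $m_n(g):=a_j\E[g\,\phi^{(n)}(s_j)]$. For $2q-1\le n\le2q+2$ and $g\in\mathcal U$, estimate $m_n(g)$ by the empirical mean of $\sqrt{(n+\nu)!}\,y\,g\,\Psi_{j,n+\nu}$. By Lemma~\ref{lem:isolate}, all these errors can be made smaller than a prescribed inverse power $\xi_0$ of $\Gamma_1$.

The identity $s\phi^{(n)}+\phi^{(n+1)}+n\phi^{(n-1)}=0$ shows that $\hat s=s_j$ solves
\begin{equation}\label{eq:system}
m_n(\hat s\,g)+m_{n+1}(g)+n\,m_{n-1}(g)=0\qquad(n\in I,\ g\in\mathcal U,\ \deg g\le2q+2).
\end{equation}
This system is linear in the $d+1$ coefficients of the affine function $\hat s$. Let $\hat s_j$ be a least squares solution of its estimated version, over coefficients of norm at most $R$.

The true offset has estimated residual at most $\xi_0\Gamma_1^{O(1)}$, and hence so does $\hat s_j$. Put $\ell=\hat s_j-s_j$. Subtracting the two instances of~\eqref{eq:system} gives $|m_n(\ell g)|\le\xi_0\Gamma_1^{O(1)}$. By linearity, a bound of the same form holds for $g=\ell\He_n(s_j)$, which has degree at most $2q+2$. Since $\phi^{(n)}=(-1)^n\He_n\phi$, inequality~\eqref{eq:coercive} yields
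$$|a_j|\,\|\hat s_j-s_j\|_2^2\le\xi_0\Gamma_1^{O(1)} .$$

Choose $\delta=c(\epsilon/(kR^2))^2$ for a small constant $c$, and take $\tau\le\delta$. Choose $\xi_0$ so that the right side above is at most $\delta^3$. Lemma~\ref{lem:last}, with $B=4R^2$, then gives the risk bound. By Chebyshev's inequality and a union bound, $(Y\Gamma_1)^{O(1)}$ samples make the total failure probability at most $\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Since $\binom{r+m}{m}<k$, there is a vector $a$ with $\sum_j|a_j|=1$ and $\sum_ja_jP(c_j)=0$ for every polynomial $P$ of degree at most $m$. In particular, $\sum_ja_j=0$. For a unit vector $w\in\R^d$, let
$$F_w(u,v)=\sum_ja_j\,1\{K\inner{w,u}+\inner{c_j,v}>0\}\in[-\tfrac12,\tfrac12].$$
Let $y\in\{0,1\}$ have conditional mean $\tilde f_w=\frac12+F_w$. Conditions (C1) and (C3) are immediate. The matrix on the left of (C4) is diagonal in a basis containing $w$, with smallest entry $\E[Z^21_{\{|Z|\le1/K\}}]=\Omega(K^{-3})$.

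\paragraph{Correlations:}
Sheppard's formula for Gaussian orthant probabilities gives
$$\E[F_wF_{w'}]=\sum_{j,l}a_ja_l\frac{\arcsin\rho_{jl}}{2\pi}=\sum_{i\ge1}\gamma_i\sum_{j,l}a_ja_l\rho_{jl}^i,\qquad
\rho_{jl}=\frac{K^2\inner{w,w'}+\inner{c_j,c_l}}{K^2+1}.$$
The Taylor coefficients satisfy $\gamma_i\ge0$ and $\sum_i\gamma_i=1/4$, and $\gamma_i=\Omega(i^{-3/2})$ for odd $i$. The terms with $i\le m$ vanish by the choice of $a$. If $|\inner{w,w'}|\le1/(4K)$, then $|\rho_{jl}|\le3/(4K)$, and so $|\E[F_wF_{w'}]|\le\vartheta/4$.

Two random unit vectors violate this inner product bound with probability at most $2e^{-d/(32K^2)}$. Hence there are $N=\lfloor e^{d/(64K^2)}\rfloor$ unit vectors that satisfy it pairwise. They define our family. Since $m<k$ and $d\ge CK^3k$, we have $N\ge4/\vartheta^2$.

\paragraph{Norms:}
For $w=w'$, every matrix $(\rho_{jl}^i)$ is positive semidefinite with unit diagonal, and $0\le\rho_{jl}\le1-\Delta^2/(4K^2)$ for $j\ne l$. For the first odd $i\ge4K^2\log(2k)/\Delta^2$, diagonal dominance gives $(\rho_{jl}^i)\succeq I/2$. Since $\|a\|^2\ge1/k$,
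$$\|F_w\|_2^2\ge\frac{\gamma_i}{2k}\ge4\epsilon^2$$
for small enough $c$. As $\vartheta\le\epsilon^2$, distinct targets are more than $2\epsilon$ apart. A hypothesis thus has risk at most $\epsilon^2$ for at most one of them.

\paragraph{Queries:}
Suppose the tolerance is at least $\sqrt{2\vartheta}$. Answer every query $\psi$ as if $y$ were an independent fair coin. For the target $\tilde f_w$, the error of this answer is $\E[\psi'F_w]$, where $\psi'=\psi(\cdot,1)-\psi(\cdot,0)$ has $\|\psi'\|_2\le2$. Suppose the answer is invalid for $n$ targets. Sum the corresponding $F_w$ with suitable signs and apply the Cauchy--Schwarz inequality:
$$n\sqrt{2\vartheta}\le2\sqrt{n/4+n^2\vartheta/4}.$$
Thus $n\le1/\vartheta$.

Fix the algorithm's randomness, and suppose it makes at most $Q$ queries. All the answers above are valid for all but $Q/\vartheta$ targets, and the resulting hypothesis succeeds on at most one target. Averaging over the randomness, success probability $1/2$ requires $Q/\vartheta+1\ge N/2$. So $Q\ge1/\vartheta$. If instead the tolerance is below $\sqrt{2\vartheta}$, the cost already exceeds $(2\vartheta)^{-1/2}$. \qed

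\subsection{Proof of Corollary~\ref{cor:threshold}}
For $j\ne l$, the variable $1-\inner{c_j,c_l}^2$ has law $\mathrm{Beta}(\frac{r-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{r-1}2,1)$. It is therefore at most $t^2$ with probability at most $t^{r-1}$. With probability at least $1-1/k$, all pairs satisfy
$$\inner{c_j,c_l}^2\le\mu^2:=1-k^{-6/(r-1)}\le\frac{12\log k}{r}.$$
On this event we may take $\Delta=k^{-3}$. By diagonal dominance, (C2) holds with $\kappa=2$ and $q=\lceil\log(2k)/\log(1/\mu)\rceil$.

\paragraph{Upper bounds:}
We always have $q=O(k^{12/r}\log k)$. If $r\le100\log k$, then
$$2^q\binom{r+q}{q}\le2^{r+2q}\le k^{O(k^{12/r})},$$
which is polynomial when $r=\Omega(\log k)$. If $\varrho:=r/\log k>100$, then $q-1=O(\log k/\log\varrho)$. We use $\binom{r+q}{q}\le(r+1)\binom{r+q-1}{q-1}$ and $\binom{r+n}{n}\le(e(1+r/n))^n$, where the last expression increases with $n$. These give $2^q\binom{r+q}{q}\le r\,k^{O(1)}$. Finally, $r=k^{\Omega(1)}$ gives $q=O(1)$. The algorithmic claims follow from Theorems~\ref{thm:strong} and~\ref{thm:weak}.

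\paragraph{Lower bounds:}
For (a), take $K=1$, so that $\epsilon^2=\Theta(k^{-11})$. We have $\binom{r+m}{m}\le(e(1+m/r))^r$. When $r\le c_0\log k$, we can therefore take
$$m=\lceil rk^{1/r}/4\rceil\ge\tfrac14k^{1/(2r)}\log k .$$
For small $c_0$ we have $\vartheta\le\epsilon^2$, and Theorem~\ref{thm:lower} gives cost $k^{\Omega(k^{1/(2r)})}$. This is superpolynomial when $r=o(\log k)$.

For (b), take $K=k$. Since $\binom{r+m}{m}\le(r+1)^m$ and $r=k^{o(1)}$, we can take $m\to\infty$. Then $\vartheta=k^{-\omega(1)}$, while $d$, $R$, $1/\alpha$ and $1/\epsilon$ are polynomial in $k$. \qed

\end{document}
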